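\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rc}{R_{\rm clus}}
\newcommand{\Rn}{R_{\rm nuc}}
\newcommand{\Fr}{{\rm F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Agnostic Multi-Class Classification from Pairwise Similarities/Dissimilarities: Minimax Rates and the Role of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing whether two examples share a class is enough to train a binary classifier. With $k\ge3$ classes, existing methods have not been shown to compete with the best classifier in the model unless the data distribution is restricted. In this paper, we remove all such restrictions. For models of Natarajan dimension $d\ge k^2$, we prove that the minimax excess risk with $n$ similar/dissimilar pairs and $m$ labeled examples is, up to logarithmic factors,
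\[
\min\Big\{1,\ \sqrt{d/m},\ (kd/n)^{1/4}+\sqrt{k/m}\Big\}.
\]
Thus pairs can pay for the entire complexity of the model, and the labels that remain necessary are only as many as are needed to name the classes of a known partition. Without labels, the optimal partition cannot be learned when $k\ge3$. However, a nuclear-norm risk computed from pairs attains its error within a factor below $1.71$ for every $k$. For $k=3$ the factor is $3/2$, which is optimal for proper learners. Finally, we show that the factor can be reduced to one by observing similarities within groups, if and only if the groups have at least $k$ members.
\end{abstract}

\section{Introduction}
An annotator who cannot, or may not, disclose the class of an example can often say whether two examples belong together. This raises a basic question: how much ordinary supervision can such answers replace, when nothing is assumed about the geometry of the data? For two classes, \citet{bao18} rewrote the classification risk in terms of similar pairs and unlabeled data. \citet{shimada19} added dissimilar pairs and compared the resulting estimators through their error bounds. These methods need a class prior different from $1/2$. Following \citet{zhang07}, \citet{bao22} showed that pairs determine a binary decision boundary under any prior, so that labels are needed at most to decide which side is which. They noted that the multi-class case had no corresponding theory.

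The multi-class case has a new obstacle. Pairs determine the vector of class posteriors only up to rotations and reflections \citep{zhang20}, and for $k\ge3$ such a map need not be a renaming of the classes. \citet{hsu19} proposed a pairwise likelihood that works well in practice. \citet{nguyen23} proved that it recovers the posteriors if the model approximates them and the data contain anchor points or are sufficiently scattered. In the related latent-class model of contrastive learning, \citet{arora19} asked for a guarantee relative to the best supervised member of the model, and showed that contrastive loss minimization does not have one. That conditionally independent views have a low-rank structure which saves labels is a classical idea \citep{blum98,ando07,lee21,tosh21}. Those analyses need a realizable target, or a model that approximates the relevant conditional expectations or density ratios.

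In this paper, we study the agnostic problem: the distribution is arbitrary, and the learner must compete in zero-one risk with the best member of a given model. Our method uses the pairs to express the confusion matrices of all classifiers, approximately, as known linear functions of one unknown matrix. The labels are used only to estimate that matrix. We obtain the following results.
\begin{itemize}
\item Excess risk $\eps$ is attainable from $\tilde O(k(d+k^2)/\eps^4)$ pairs and $\tilde O(k/\eps^2)$ labels. The number of labels does not depend on the model (Sec.\,\ref{sec:few} and Sec.\,\ref{sec:upper}).
\item For $d\ge k^2$, this determines the whole minimax trade-off between pairs and labels up to logarithmic factors. Unlabeled data and knowledge of the class priors do not improve it (Sec.\,\ref{sec:lower}).
\item We find the exact factor within which pairs determine the error of a classifier up to renaming. This gives a label-free learner with an approximation factor bounded independently of $k$ (Sec.\,\ref{sec:nuc} and Sec.\,\ref{sec:nolabel}).
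\item Label-free learning with vanishing excess error requires similarities within groups of $k$ examples, and such groups suffice. This explains why pairs are enough exactly in the binary case (Sec.\,\ref{sec:groups}).
\end{itemize}
These results concern sample complexity. Like empirical minimization of the zero-one risk, our procedures are not computationally efficient in general.

\section{Preliminary}
This section fixes the setting and the sampling model, and recalls what is known for two classes.

\subsection{Problem Setting}
Let $k\ge2$, and let $(X,Y)$ follow an arbitrary distribution $P$ on $\cX\times[k]$. Write $e_1,\dots,e_k$ for the standard basis of $\R^k$. A classifier $h:\cX\to[k]$ has \emph{confusion matrix} $A(h)=\E[e_{h(X)}e_Y^\top]$. Its \emph{risk} and \emph{clustering error} are
\[
R(h)=P(h(X)\ne Y)=1-\tr A(h),\qquad
\Rc(h)=1-\max_\Pi\tr(A(h)\Pi),
\]
where $\Pi$ ranges over permutation matrices. So $\Rc$ is the risk after the best renaming of the classes.

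The model $\cH$ is a set of classifiers with Natarajan dimension at most $d$, where $d\ge1$. This dimension is the largest number of points at each of which one can fix two distinct labels so that $\cH$ realizes every choice between them. We assume the usual measurability conditions on $\cH$. A learner is \emph{proper} if its output lies in $\cH$.

We write $\|\cdot\|_\Fr$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. We often use
\[
|\tr M|\le\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_\Fr,\qquad
\|MM'\|_*\le\|M\|_\Fr\|M'\|_\Fr .
\]
The symbols $C,c$ denote positive universal constants, and $C_k,c_k$ depend only on $k$. Their values may change between occurrences.

\subsection{Generation Process of Training Data}
We use the pair model of \citet{shimada19} with $k$ classes. Two examples $(X,Y)$ and $(X',Y')$ are drawn independently from $P$, and the learner sees $(X,X',S)$, where $S=\one\{Y=Y'\}$. The training data consist of $n$ independent pairs and $m$ further independent labeled examples $(x_i,y_i)\sim P$. Our upper bounds use no additional unlabeled data, and our lower bounds allow any amount of it.

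For a confidence parameter $\delta\in(0,1/2]$, put
\begin{equation}\label{eq:eps}
\eps_n=\left(\frac{k(d+k^2)\log(kn/\delta)}{n}\right)^{1/4},\qquad L=\lceil\log_2k\rceil .
\end{equation}
In constructing and analyzing our learners, we assume that $\eps_n$ is below a sufficiently small universal constant. Otherwise the stated upper bounds on risks hold for any output.

\subsection{Binary Classification from Pairs}
For $k=2$ with known priors $\pi_+\ne\pi_-$, \citet{shimada19} give unbiased risk estimators whose error bounds scale as $n^{-1/2}/|\pi_+-\pi_-|$. The following identity holds for every prior.

\begin{prop}[Theorem 1 in \citealp{bao22}]\label{prop:bao}
Let $k=2$ and $R_{\rm pair}(h)=\Pr(\one\{h(X)=h(X')\}\ne S)$. Then $\Rc(h)=\frac12-\frac12\sqrt{1-2R_{\rm pair}(h)}$.
\end{prop}

One can therefore learn a partition first and name its parts afterwards. We will see that this plan cannot reach the optimal risk when $k\ge3$ (Theorem~\ref{thm:nolabel}). The labels must take part in choosing the partition.

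\section{Proposed Method}
Here we construct two risk estimators. The first uses pairs and a few labels, and the second uses pairs only. Both rest on the standard factorization for conditionally independent views. For $F:\cX\to\R^s$, let
\[
B(F)=\E[F(X)e_Y^\top]\in\R^{s\times k}.
\]
Since $S=e_Y^\top e_{Y'}$ and the two examples are independent,
\begin{equation}\label{eq:gram}
\E[S\,F(X)F'(X')^\top]=B(F)B(F')^\top .
\end{equation}
We call $F$ \emph{normalized} if $\E[F(X)F(X)^\top]\preceq I_s$.

Split the pairs into three batches of size $\lfloor n/3\rfloor$. The first batch serves only as unlabeled data. For each way in which $\cH$ labels the first members of its pairs, keep one classifier, and call the resulting set $\cH_0\subset\cH$. Natarajan's lemma \citep[Lemma 29.4]{ssbd} says that $\cH$ has at most $t^dk^{2d}$ restrictions to $t$ points, so $|\cH_0|\le(kn)^{2d}$. For $h\in\cH_0$, let $\hat p(h,i)$ be the frequency of the event $h(X')=i$ among the second members of this batch.

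\subsection{Classification from Pairs and a Few Labels}\label{sec:few}
\paragraph{Compression.}
Let $s\le2k$, and let $\cF$ be a family of at most $(kn)^{2d}$ normalized maps into $\R^s$, chosen independently of the last two batches. With a sufficiently large universal constant $C_1$, set
\[
\tau=C_1\sqrt{\frac{sd\log(kn/\delta)}{n}},\qquad
\Delta=C_1\sqrt{\frac{sk\log(kn/\delta)}{n}}.
\]
The following routine uses no labels. It estimates expectations by the median-of-means method (Lemma~\ref{lem:mom}).
\begin{enumerate}
\item For all $F,F'\in\cF$, use the second batch to compute an estimate $\hat T(F,F')$ of
\[
\|B(F)-B(F')\|_\Fr^2=\E\big[S\,(F-F')(X)^\top(F-F')(X')\big].
\]
Take a maximal subfamily $F_1,\dots,F_N$ with $\hat T(F_i,F_j)>2\tau$ for $i\ne j$. Give each $F\in\cF$ an index $j(F)$ with $\hat T(F,F_{j(F)})\le2\tau$.
\item Use the third batch and Eq.\,\eqref{eq:gram} to compute estimates $\hat G_{ij}$ of $B(F_i)B(F_j)^\top$. Find matrices $\tilde B_1,\dots,\tilde B_N\in\R^{s\times k}$ with $\|\tilde B_i\tilde B_j^\top-\hat G_{ij}\|_\Fr\le\Delta$ for all $i,j$. If there are none, use zero matrices.
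\item Choose a probability vector $\xi$ that maximizes the determinant of $M=\sum_j\xi_j\tilde B_j^\top\tilde B_j$, restricted to the span of the rows of all $\tilde B_j$. Stack the maps $\sqrt{\xi_j}F_j$ vertically into one map $\Phi$, and the matrices $\sqrt{\xi_j}\tilde B_j$ into one matrix $\tilde B$. Output $\Phi$ and the matrices
\[
W_F=\tilde B_{j(F)}M^+\tilde B^\top,\qquad F\in\cF,
\]
where $M^+$ is the pseudoinverse.
\end{enumerate}

\begin{theorem}\label{thm:compress}
The output satisfies $\|\Phi(x)\|\le\max_{F\in\cF}\|F(x)\|$ and $\|W_F\|_\Fr\le\sqrt k$. With probability at least $1-2\delta$,\footnote{All theorems are proved in Appendix~\ref{app}.}
\[
\max_{F\in\cF}\|B(F)-W_FB(\Phi)\|_*\le C\sqrt s\,\eps_n .
\]
\end{theorem}

Step 3 is the optimal design of \citet{kw60}. As in other misspecified linear models \citep{lsw20}, extrapolating from a design can amplify errors by $\sqrt k$. Step 1 keeps this amplification away from the model complexity: it leaves a family with $\log N=O(sk\log n)$, so that $\Delta$ does not involve $d$. No condition on eigenvalues is needed.

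\paragraph{Risk estimator.}
To obtain the optimal dependence on $k$, we group the decision regions of each $h\in\cH_0$ by their mass. The \emph{level} of $(h,i)$ is the smallest $s\in\{2,4,\dots,2^L\}$ with $\hat p(h,i)\ge1/s$, or $2^L$ if there is none. For each $h$, at most $s$ indices have level $s$, and each of them has $\hat p(h,i)\le2/s$. Let $K_{h,s}\in\R^{k\times s}$ have the corresponding vectors $e_i$ as columns, padded with zero columns. Define
\begin{equation}\label{eq:levels}
F_{h,s}(x)=\frac{\sqrt s}{2}K_{h,s}^\top e_{h(x)},\qquad\text{so that}\qquad
A(h)=\sum_s\frac{2}{\sqrt s}K_{h,s}B(F_{h,s}).
\end{equation}
For each level $s$, compress $\{F_{h,s}:h\in\cH_0\}$ to obtain $\Phi_s$ and $W_{h,s}$. Our classifier $\hat h$ minimizes the following empirical risk over $\cH_0$:
\begin{equation}\label{eq:emp}
\hat R(h)=\frac1m\sum_{i=1}^m\big(1-e_{y_i}^\top\psi_h(x_i)\big),\qquad
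\psi_h(x)=\sum_s\frac2{\sqrt s}K_{h,s}W_{h,s}\Phi_s(x).
\end{equation}
The ordinary empirical risk has $e_{h(x)}$ in place of $\psi_h(x)$. The replacement nearly preserves the mean, but it leaves much less freedom to overfit the labeled sample.

We also use a \emph{one-level variant}. It compresses the maps $x\mapsto e_{h(x)}$, $h\in\cH_0$, directly with $s=k$, and sets $\psi_h=W_h\Phi$ in Eq.\,\eqref{eq:emp}. We denote its output by $\hat h_{\rm one}$.

\subsection{Classification from Pairs Only}\label{sec:nuc}
Let $J=I_k-\one\one^\top/k$, where $\one$ is the all-ones vector. Define the \emph{nuclear risk}
\[
\Rn(h)=1-\frac1k-\|JA(h)J\|_* .
\]
It depends only on the distribution of a pair. Indeed, $e_Y^\top Je_{Y'}=S-1/k$, so the singular values of $JA(h)J$ are determined by
\[
A(h)JA(h)^\top=\E\big[(S-1/k)\,e_{h(X)}e_{h(X')}^\top\big].
\]

\begin{theorem}\label{thm:sandwich}
Let $\kappa_k=1+\sqrt{\frac{k-2}{2(k-1)}}$. For every distribution and every classifier,
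\[
\Rn(h)\le\Rc(h)\le\kappa_k\Rn(h).
\]
No function of $h$ and the distribution of $(X,X',S)$ satisfies these two inequalities with a smaller constant.
\end{theorem}

We have $\kappa_2=1$, which recovers Proposition~\ref{prop:bao}. Further, $\kappa_3=3/2$, and $\kappa_k<1+1/\sqrt2<1.71$ for all $k$. \citet{meila12} compared the clustering error with pair-counting and $\chi^2$ distances for nearby partitions. Theorem~\ref{thm:sandwich} holds at every error level and for all class sizes.

To estimate $\Rn(h)$ for $h\in\cH_0$, let $D_h$ be diagonal with entries $2\max\{\hat p(h,i),1/k\}$. From the second batch, compute a median-of-means estimate of
\[
\Gamma_h=D_h^{-1/2}\,\E\big[(S-1/k)\,e_{h(X)}e_{h(X')}^\top\big]\,D_h^{-1/2}.
\]
Let $\hat\Gamma_h$ be its Frobenius projection onto the symmetric positive semidefinite matrices. The classifier $\hat h_{\rm nuc}$ maximizes $\|JD_h^{1/2}\hat\Gamma_h^{1/2}\|_*$ over $\cH_0$.

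\section{Theoretical Analysis}
We first bound the excess risk with pairs and labels and show that the bound is optimal. We then turn to learning without labels.

\subsection{Estimation Error Bounds with Pairs and Labels}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/2]$, and run the methods of Sec.\,\ref{sec:few} with confidence parameter $\delta/(5L)$. For every $P$ and every $\cH$ of Natarajan dimension at most $d$, each of the following holds with probability at least $1-\delta$:
\begin{align}
R(\hat h)-\inf_{h\in\cH}R(h)&\le CL\left(\eps_n+\sqrt{\frac{k\log(L/\delta)}{m}}\right),\label{eq:up1}\\
R(\hat h_{\rm one})-\inf_{h\in\cH}R(h)&\le C\left(\sqrt k\,\eps_n+\sqrt{\frac{k\log(1/\delta)}{m}}\right).\label{eq:up2}
\end{align}
\end{theorem}

The class priors may be unknown, equal, or arbitrarily small. The terms containing $m$ involve neither $d$ nor $n$. In particular, Eq.\,\eqref{eq:up2} shows that, with enough pairs, $O(k/\eps^2)$ labels suffice at constant confidence, with no logarithmic factor.

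\subsection{Comparison of Pairs, Labels, and Unlabeled Data}\label{sec:lower}
Define
\[
\Lambda_{k,d}(n,m)=\min\left\{1,\ \sqrt{\frac dm},\ \left(\frac{kd}{n}\right)^{1/4}+\sqrt{\frac km}\right\}.
\]

\begin{theorem}\label{thm:lower}
For all $d\ge k\ge2$ there is a model $\cH$ of Natarajan dimension at most $d$ with the following property. For all $n,m$ and every learner $\hat h$, possibly randomized and improper, some $P$ satisfies
\[
\E R(\hat h)-\inf_{h\in\cH}R(h)\ge c\,\Lambda_{k,d}(n,m).
\]
This holds even if the learner is given the distribution of $X$ and the class priors. For $p\ge3$, the linear classifiers $x\mapsto\arg\max_y(w_y^\top x+b_y)$ on $\R^p$ satisfy the same bound with $\Lambda_{k,kp}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge k^2$ and $n,m\ge1$. With the first supremum taken over models of Natarajan dimension at most $d$,
\[
c\,\Lambda_{k,d}(n,m)\le\sup_{\cH}\inf_{\hat h}\sup_P\Big(\E R(\hat h)-\inf_{h\in\cH}R(h)\Big)\le C\log^{3/2}(knm)\,\Lambda_{k,d}(n,m).
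\]
For linear classifiers on $\R^p$ with $p\ge\max\{k,3\}$, the minimax excess risk satisfies both bounds with $\Lambda_{k,kp}$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. Ordinary empirical risk minimization on the labeled sample has expected excess risk at most $C\sqrt{d\log k/m}$ \citep[Theorem 29.3]{ssbd}. Eq.\,\eqref{eq:up1} with $\delta=1/(2m)$ gives the last term of $\Lambda_{k,d}$ up to the stated factor, since the failure event contributes at most $1/(2m)$. Use whichever learner has the smaller bound. Finally, linear classifiers have Natarajan dimension at most $k(p+1)$ \citep[Theorem 29.7]{ssbd}.
\end{proof}

Up to logarithmic factors, there are thus exactly two ways to guarantee a small excess risk $\eps$. One collects $d/\eps^2$ labels. The other collects $kd/\eps^4$ pairs and $k/\eps^2$ labels. The lower bound of $k/\eps^2$ labels is proved on distributions that share one known optimal partition, so it is the cost of naming the classes. By Eq.\,\eqref{eq:up2}, resolving the rotation ambiguity raises this cost by at most a constant factor.

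The exponent $1/4$ does not conflict with the $n^{-1/2}$ bounds of \citet{shimada19}. Their bounds are better for a fixed, known, unbalanced binary prior, and they diverge at the balanced priors used in Theorem~\ref{thm:lower}.

\subsection{Error Bounds without Labels}\label{sec:nolabel}
\begin{theorem}\label{thm:nolabel}
(a) Compute $\hat h_{\rm nuc}$ with confidence parameter $\delta/3$. For every $P$, with probability at least $1-\delta$,
\[
\Rc(\hat h_{\rm nuc})\le\kappa_k\inf_{h\in\cH}\Rc(h)+C\eps_n .
\]
(b) For every $k\ge3$, there are a model with two classifiers and two distributions, each with $\min_{h\in\cH}\Rc(h)=1/3$, such that the following holds for any number of pairs and unlabeled examples. Under one of the distributions, a proper learner has $\Rc=1/2$ with probability at least $1/2$. Under one of them, an arbitrary learner has $\E\Rc\ge5/12$.
\end{theorem}

So no learner achieves factor one when $k\ge3$. For $k=3$, the factor $3/2$ in (a) is optimal among proper learners.

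\subsection{Similarities within Groups}\label{sec:groups}
An \emph{$r$-group} consists of $r$ independent examples from $P$, with the labels hidden and all similarities $\one\{Y_i=Y_j\}$ revealed. A pair is a $2$-group.

\begin{theorem}\label{thm:groups}
(a) There is a proper learner that uses $n$ pairs and $g$ independent $k$-groups and, for every $P$, satisfies with probability at least $1-\delta$
\[
\Rc(\hat h)-\inf_{h\in\cH}\Rc(h)\le C\sqrt k\,\eps_n+C_k\left(\frac{\log(1/\delta)}{g}\right)^{1/(2k)} .
\]
(b) There is a model with two classifiers on which every learner that uses $g$ groups of size $k$, and any number of smaller groups, has worst-case expected excess clustering error at least $c_k\min\{1,g^{-1/(2k)}\}$.
\end{theorem}

Smaller groups can be extracted from larger ones. Hence all models of finite Natarajan dimension are agnostically learnable from $r$-groups, up to renaming, if and only if $r\ge k$. For fixed $k$ and enough pairs, $O(\eps^{-2k})$ groups of size $k$ suffice, whatever the value of $d$. For $k\ge3$, no number of pairs improves this exponent.

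The proof of (a) reduces the dimension and then matches moments along a one-dimensional projection, as \citet{doss23} do for Gaussian mixtures. An analogous threshold, $2k-1$, governs the identifiability of mixtures from groups drawn from a single component \citep{vs19}.

\section{Conclusion}
We showed that pairwise supervision supports multi-class classification under arbitrary distributions. It removes the model complexity from the number of labels, and we determined the minimax trade-off up to logarithmic factors when $d\ge k^2$. Without labels, pairs give a constant-factor approximation, and groups of size $k$ are necessary and sufficient for vanishing excess error. Three questions remain open: the sharp trade-off for $k\ll d\ll k^2$, the best label-free factor for $k\ge4$ or for improper learners, and efficient algorithms for specific models.

\appendix
\section{Proofs of Theorems}\label{app}

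\subsection{Preliminaries}
Write $n'=\lfloor n/3\rfloor$. Our assumption on $\eps_n$ means that $n'$ exceeds a large constant times $k(d+k^2)\log(kn/\delta)$. This implies every sample size condition used below.

The first lemma is standard; see \citet{lm19}.

\begin{lemma}\label{lem:mom}
Let $Z\in\R^q$ have mean $\mu$, with $\E\langle u,Z\rangle^2\le v$ for every unit vector $u$. Given $n'\ge C(q+\log(1/\beta))$ independent copies of $Z$, one can compute $\hat\mu$ such that, with probability at least $1-\beta$,
\[
\|\hat\mu-\mu\|\le C\sqrt{v(q+\log(1/\beta))/n'} .
\]
\end{lemma}
\begin{proof}
Take a $1/2$-net of the unit sphere with at most $5^q$ points. Split the sample into $b=\lceil8\log(5^q/\beta)\rceil$ blocks of size $\lfloor n'/b\rfloor$, and put $t=2\sqrt{v/\lfloor n'/b\rfloor}$. For $u$ in the net, let $\mu_u$ be the median of the block means of $\langle u,Z\rangle$. By Chebyshev's inequality, each block mean is within $t$ of $\langle u,\mu\rangle$ with probability at least $3/4$. By Hoeffding's inequality, so is $\mu_u$ with probability at least $1-e^{-b/8}$.

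Let $\hat\mu$ minimize $\max_u|\langle u,\hat\mu\rangle-\mu_u|$ over $\R^q$. With probability at least $1-\beta$, we have $|\langle u,\hat\mu-\mu\rangle|\le2t$ on the whole net, and hence $\|\hat\mu-\mu\|\le4t$.
\end{proof}

We also use the following fact. If $\bar Z$ is the average of $m$ i.i.d.\ vectors of norm at most $\rho$, then with probability at least $1-\beta$,
\begin{equation}\label{eq:hilbert}
\|\bar Z-\E\bar Z\|\le\rho\big(1+\sqrt{2\log(1/\beta)}\big)/\sqrt m .
\end{equation}
Indeed, the left side has expectation at most $\rho/\sqrt m$, and McDiarmid's inequality applies with differences $2\rho/m$.

\begin{lemma}\label{lem:norm}
If $F,F':\cX\to\R^s$ are normalized, then $\|B(F)\|_\Fr\le1$, and $\E\langle Q,F(X)F'(X')^\top\rangle^2\le\|Q\|_\Fr^2$ for every $Q\in\R^{s\times s}$.
\end{lemma}
\begin{proof}
Let $\eta_y(x)=P(Y=y\mid X=x)$. Column $y$ of $B(F)$ is $\E[F(X)\eta_y(X)]$. By Cauchy--Schwarz, its inner product with any unit vector is at most $(\E\eta_y^2)^{1/2}$. The first claim follows from $\sum_y\eta_y^2\le1$. Since $X$ and $X'$ are independent, the second expectation equals $\tr(Q^\top\Sigma Q\Sigma')$, where $\Sigma,\Sigma'\preceq I$ are the second moment matrices of $F,F'$.
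\end{proof}

\begin{lemma}\label{lem:cover}
With probability at least $1-2\delta$ over the first batch:
\begin{enumerate}
\item[(a)] every $h\in\cH$ has some $h_0\in\cH_0$ with $P(h(X)\ne h_0(X))\le C\eps_n$;
\item[(b)] $P(h(X)=i)\le2\max\{\hat p(h,i),1/k\}$ for all $h\in\cH_0$ and $i\in[k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following bound of \citet{behw89}. Suppose a family of sets has at most $G$ traces on any $2n'$ points, and let $t\ge8/n'$. Then the probability that some member of mass greater than $t$ misses an i.i.d.\ sample of size $n'$ is at most $2G\,2^{-tn'/2}$. For the sets $\{h\ne h'\}$ with $h,h'\in\cH$, we have $G\le(kn)^{4d}$. Each $h$ agrees with its representative on the sample, so taking $t=Cd\log(kn/\delta)/n\le C\eps_n$ proves (a) with probability at least $1-\delta$.

The second members of the pairs are independent of $\cH_0$. A violation of (b) requires a region of mass greater than $2/k$ whose frequency is less than half its mass. By Chernoff's inequality and a union bound, this has probability at most $k(kn)^{2d}e^{-n'/(4k)}\le\delta$.
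\end{proof}

By (a), replacing $\cH$ with $\cH_0$ increases $\inf R$ and $\inf\Rc$ by at most $C\eps_n$.

\subsection{Proof of Theorem~\ref{thm:compress}}
\paragraph{The design.}
The bound on $\Phi$ follows from $\|\Phi(x)\|^2=\sum_j\xi_j\|F_j(x)\|^2$. Let $r\le k$ be the dimension of the span of the rows of all $\tilde B_j$. Uniform weights make $M$ positive definite on this span, so the maximizing weights do as well. By optimality, the derivative of $\log\det((1-t)M+t\tilde B_j^\top\tilde B_j)$ on this span at $t=0$ is nonpositive. That is, $\tr(\tilde B_jM^+\tilde B_j^\top)\le r$. Since $\tilde B^\top\tilde B=M$, the matrix $W_j=\tilde B_jM^+\tilde B^\top$ satisfies
\begin{equation}\label{eq:design}
W_j\tilde B=\tilde B_j,\qquad\|W_j\|_\Fr^2=\tr(\tilde B_jM^+\tilde B_j^\top)\le k .
\end{equation}
If $r=0$, these relations hold for any $\xi$, with $W_j=0$.

\paragraph{Step 1.}
The map $(F-F')/2$ is normalized. Lemma~\ref{lem:norm} with $Q=I_s$ shows that the variable averaged in Step 1 has second moment at most $16s$. Apply Lemma~\ref{lem:mom} with $q=1$ and $\beta=\delta(kn)^{-4d}$. With probability at least $1-\delta$, every $\hat T(F,F')$ has error at most $\tau$. Assume this event, and write $B_j=B(F_j)$. Then
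\begin{equation}\label{eq:round}
\|B(F)-B_{j(F)}\|_*\le\sqrt s\,\sqrt{3\tau}\le C\sqrt s\,\eps_n ,
\end{equation}
where we used $s\le2k$. The matrices $B_j$ lie in the unit ball of $\R^{s\times k}$, and their pairwise distances exceed $\sqrt\tau\ge n^{-1/4}$. Comparing volumes gives
\[
N\le(1+2/\sqrt\tau)^{sk}\le(3n)^{sk}.
\]

\paragraph{Step 2.}
The third batch is independent of $F_1,\dots,F_N$. By Lemma~\ref{lem:norm}, we may apply Lemma~\ref{lem:mom} with $q=s^2\le2sk$, $v=1$ and $\beta=\delta(3n)^{-2sk}$. With probability at least $1-\delta$, we get $\|\hat G_{ij}-B_iB_j^\top\|_\Fr\le\Delta$ for all $i,j$. The true matrices are then feasible in Step 2, and any feasible solution satisfies
\begin{equation}\label{eq:close}
\|B_iB_j^\top-\tilde B_i\tilde B_j^\top\|_\Fr\le2\Delta\quad\text{for all }i,j.
\end{equation}

\paragraph{Transfer to the true matrices.}
We show that the exact linear relation in Eq.\,\eqref{eq:design} holds approximately for the true matrices. Fix $j$ and set
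\[
Z=\begin{pmatrix}B_j\\B(\Phi)\end{pmatrix},\qquad
\tilde Z=\begin{pmatrix}\tilde B_j\\ \tilde B\end{pmatrix},\qquad
V=\begin{pmatrix}I_s&-W_j\end{pmatrix}.
\]
The row blocks of $Z$ and $\tilde Z$ carry the weights $1,\sqrt{\xi_1},\dots,\sqrt{\xi_N}$, whose squares sum to $2$. Summing the square of Eq.\,\eqref{eq:close} over pairs of blocks with these weights gives
\[
\|ZZ^\top-\tilde Z\tilde Z^\top\|_\Fr\le4\Delta .
\]
Let $Q=(VV^\top)^{1/2}\succeq I_s$ and $V_0=Q^{-1}V$. Then $V_0$ has $s$ orthonormal rows. By Eq.\,\eqref{eq:design}, $V_0\tilde Z=0$ and $\|Q\|_\Fr^2=s+\|W_j\|_\Fr^2\le3k$. Therefore
\[
\|V_0Z\|_\Fr^2=\langle V_0^\top V_0,\ ZZ^\top-\tilde Z\tilde Z^\top\rangle\le4\sqrt s\,\Delta,
\]
and
\[
\|B_j-W_jB(\Phi)\|_*=\|QV_0Z\|_*\le\sqrt{3k}\,\big(4\sqrt s\,\Delta\big)^{1/2}
\le C\sqrt s\left(\frac{k^3\log(kn/\delta)}{n}\right)^{1/4}\le C\sqrt s\,\eps_n .
\]
Combining this with Eq.\,\eqref{eq:round} completes the proof. \qed

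\subsection{Proof of Theorem~\ref{thm:sandwich}}
Write $A=A(h)$ and $\kappa=\kappa_k$. The entries of $A$ are nonnegative and sum to one. An orthogonal matrix $U$ with $U\one=\one$ is the sum of $\one\one^\top/k$ and an arbitrary orthogonal map of $\one^\perp$. By the singular value decomposition,
\[
1-\Rn(h)=\max\{\langle A,U\rangle:\ U^\top U=I,\ U\one=\one\}.
\]
Permutation matrices are feasible here, so $\Rn(h)\le\Rc(h)$.

For the other inequality, let $U$ be a maximizer, and define
\[
Q_{iy}=\max\{0,\ 1-\kappa(1-U_{iy})\}.
\]
We claim that every row and column of $Q$ sums to at most one. Any row or column $u$ of $U$ has sum one and norm one. For a set $I\subset[k]$ of size $j\ge1$, with indicator vector $\one_I$,
\[
\sum_{i\in I}u_i=\frac jk+\langle Ju,J\one_I\rangle\le\frac jk+\frac{\sqrt{j(k-1)(k-j)}}{k}.
\]
Using $j(k-1)-(k-j)=k(j-1)$, we obtain
\[
\sum_{i\in I}(1-u_i)\ge\frac{j(k-1)-\sqrt{j(k-1)(k-j)}}{k}
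=\frac{j-1}{1+\sqrt{\frac{k-j}{j(k-1)}}}\ge\frac{j-1}{\kappa}.
\]
The last step is trivial for $j=1$. For $j\ge2$, the denominator is largest at $j=2$, where it equals $\kappa$. Hence $\sum_{i\in I}(1-\kappa(1-u_i))\le1$. Taking $I$ to be the support of the corresponding row or column of $Q$ proves the claim.

We can thus increase entries of $Q$ until it is doubly stochastic. Since $A$ is nonnegative, Birkhoff's theorem gives
\[
1-\Rc(h)\ge\langle A,Q\rangle\ge1-\kappa(1-\langle A,U\rangle)=1-\kappa\Rn(h).
\]

For optimality, let $\cX$ be a single point, so that $h$ is constant. Put $q=1/(2\kappa)$, and consider the class priors
\[
\pi=\Big(\frac12,\frac12,0,\dots,0\Big),\qquad
\pi'=\Big(1-q,\frac q{k-1},\dots,\frac q{k-1}\Big).
\]
Since $k/(k-1)=2\kappa(2-\kappa)$, we have $\|\pi'\|^2=1-2q+q^2k/(k-1)=1/2=\|\pi\|^2$. So $S$ has the same distribution under both priors. The clustering errors are $1/2$ and $q$, and their ratio is $\kappa$. \qed

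\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\delta'=\delta/(5L)$. Replacing $\delta$ by $\delta'$ changes $\eps_n$ by at most a constant factor. Condition on a first batch for which Lemma~\ref{lem:cover} holds.

A region of level $s$ has $\hat p(h,i)\le2/s$, and $1/k<2/s$ because $s<2k$. Its true mass is therefore at most $4/s$. The regions of $h$ are disjoint, so $F_{h,s}$ is normalized and has norm at most $\sqrt s/2$. Thus Theorem~\ref{thm:compress} applies at every level.

Let $\bar B_s=\frac1m\sum_i\Phi_s(x_i)e_{y_i}^\top$. The labeled sample is independent of $\Phi_s$. By Eq.\,\eqref{eq:hilbert}, with probability at least $1-\delta'$,
\[
\|\bar B_s-B(\Phi_s)\|_\Fr\le C\sqrt{s\log(1/\delta')/m}.
\]
All these events hold together with probability at least $1-(2+3L)\delta'\ge1-\delta$. On their intersection, for all $h\in\cH_0$ and all levels $s$,
\begin{align*}
\|W_{h,s}\bar B_s-B(F_{h,s})\|_*
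&\le\|W_{h,s}B(\Phi_s)-B(F_{h,s})\|_*+\|W_{h,s}\|_\Fr\|\bar B_s-B(\Phi_s)\|_\Fr\\
&\le C\sqrt s\Big(\eps_n+\sqrt{k\log(1/\delta')/m}\Big).
\end{align*}
By Eqs.\,\eqref{eq:levels} and \eqref{eq:emp},
\[
R(h)-\hat R(h)=\sum_s\frac2{\sqrt s}\tr\Big(K_{h,s}\big(W_{h,s}\bar B_s-B(F_{h,s})\big)\Big).
\]
Each $K_{h,s}$ has operator norm at most one, so
\[
\max_{h\in\cH_0}|R(h)-\hat R(h)|\le CL\Big(\eps_n+\sqrt{k\log(L/\delta)/m}\Big).
\]
The excess risk of $\hat h$ within $\cH_0$ is at most twice this quantity. Lemma~\ref{lem:cover}(a) now gives Eq.\,\eqref{eq:up1}.

For the one-level variant, the maps $x\mapsto e_{h(x)}$ are normalized and have norm one. Theorem~\ref{thm:compress} with $s=k$ gives, for all $h\in\cH_0$,
\begin{equation}\label{eq:one}
\|\Phi(x)\|\le1,\qquad\|W_h\|_\Fr\le\sqrt k,\qquad\|A(h)-W_hB(\Phi)\|_*\le C\sqrt k\,\eps_n .
\end{equation}
Apply Eq.\,\eqref{eq:hilbert} with $\rho=1$ and $\beta=\delta/5$. The total failure probability is at most $4\delta'+\delta/5\le\delta$, and the same argument gives Eq.\,\eqref{eq:up2}. \qed

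\subsection{Proof of Theorem~\ref{thm:lower}}
We use Assouad's method. Let $b=\lfloor k/2\rfloor$ and $t\ge1$. Take $2bt$ distinct points $x_{j,l,r}$, indexed by $j\in[b]$, $l\in[t]$ and $r\in\{\pm1\}$. We call $j$ the block of the point. Suppose that $\cH$ realizes every labeling in which the points of block $j$ receive labels in $\{2j-1,2j\}$.

For $a\in(0,1/2]$ and $\omega\in\{\pm1\}^{b\times t}$, define $P_\omega$ by making $X$ uniform on these points and setting
\[
P_\omega(Y=2j-1\mid x_{j,l,r})=\frac{1+ar\omega_{jl}}2,\qquad
P_\omega(Y=2j\mid x_{j,l,r})=\frac{1-ar\omega_{jl}}2 .
\]
The marginals of $X$ and $Y$ do not depend on $\omega$. The Bayes classifier is realized in $\cH$, and any other prediction at a point adds at least $a$ to the conditional risk there. Points in different blocks are never similar, while
\[
\Pr(S=1\mid x_{j,l,r},x_{j,l',r'})=\frac{1+a^2rr'\omega_{jl}\omega_{jl'}}2 .
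\]
For $0\le u\le1/2$, the Kullback--Leibler divergence between the Bernoulli distributions with means $(1\pm u)/2$ is $u\log\frac{1+u}{1-u}\le4u^2$.

\paragraph{Learning the partition.}
Draw $\omega$ uniformly. Flipping $\omega_{jl}$ affects a labeled example only if its point is $x_{j,l,\pm1}$, which has probability $1/(bt)$. It affects a pair only if one point is $x_{j,l,\pm1}$ and the other lies in block $j$, which has probability at most $2/(b^2t)$. The divergence between the two laws of the whole sample is therefore at most
\[
\frac{8na^4}{b^2t}+\frac{4ma^2}{bt}.
\]
This is below $1/2$ for
\[
a=a_1:=\tfrac14\min\big\{1,\ \sqrt{bt/m},\ (b^2t/n)^{1/4}\big\}.
\]
By Pinsker's inequality, the total variation distance is then at most $1/2$. The flip changes the Bayes label at $x_{j,l,+1}$. Hence, averaged over $\omega$, the learner misses this label with probability at least $1/4$. The points $x_{j,l,+1}$ carry half of the mass, so the average excess risk is at least $a_1/8$.

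\paragraph{Naming the classes.}
Now restrict to $\omega_{jl}=\omega_j$, with independent uniform signs $\omega_j$. All the Bayes classifiers induce the same partition, and the law of a pair does not depend on $\omega$. Flipping $\omega_j$ gives divergence at most $4ma^2/b$. With $a=a_2:=\frac14\min\{1,\sqrt{b/m}\}$, the same argument gives average excess risk at least $a_2/8$.

Since $b\le bt$, the larger of the two bounds is at least
\begin{equation}\label{eq:lb}
\frac1{64}\min\Big\{1,\ \sqrt{bt/m},\ (b^2t/n)^{1/4}+\sqrt{b/m}\Big\}.
\end{equation}

\paragraph{The two models.}
For the first claim, let $t=\lfloor d/(2b)\rfloor$, let $\cX$ consist of the $2bt$ points, and let $\cH$ consist of the required labelings. Its Natarajan dimension is $2bt\le d$. Since $bt\ge d/4$ and $b\ge k/3$, the bound \eqref{eq:lb} is at least $c\Lambda_{k,d}(n,m)$.

For linear classifiers, let $t=\lfloor(p-1)/2\rfloor$, and write points of $\R^p$ as $(z_0,z)\in\R\times\R^{p-1}$. Let block $j$ consist of the points $(j,z)$, where $z$ is one of the first $2t$ standard basis vectors. Give classes $2j-1$ and $2j$ the scores
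\[
3(2jz_0-j^2)\pm\langle u_j,z\rangle,\qquad u_j\in\{\pm1\}^{p-1}.
\]
If $k$ is odd, give the last class score zero. On block $j$, these two classes have scores $3j^2\pm1$, and all others have scores at most $3j^2-2$. So every required labeling is realized. Since $bt\ge ckp$, the bound \eqref{eq:lb} is at least $c\Lambda_{k,kp}(n,m)$. \qed

\subsection{Proof of Theorem~\ref{thm:nolabel}}
\paragraph{Part (a).}
On the event of Lemma~\ref{lem:cover}, the maps $x\mapsto D_h^{-1/2}e_{h(x)}$ are normalized. Also $|S-1/k|\le1$. Apply Lemmas~\ref{lem:mom} and \ref{lem:norm} with $q=k^2$, $v=1$ and $\beta=\delta/(3|\cH_0|)$. Projection onto a closed convex set containing $\Gamma_h$ does not increase the error. Thus, with total probability at least $1-\delta$,
\[
\|\hat\Gamma_h-\Gamma_h\|_\Fr\le C\eps_n^2/\sqrt k\quad\text{for all }h\in\cH_0 .
\]
The inequality of \citet{ps70} states that $\|G^{1/2}-G'^{1/2}\|_\Fr^2\le\|G-G'\|_*$ for positive semidefinite $G,G'$. It gives $\|\hat\Gamma_h^{1/2}-\Gamma_h^{1/2}\|_\Fr\le C\eps_n$.

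The matrices $JA(h)J$ and $JD_h^{1/2}\Gamma_h^{1/2}$ have the same singular values, because each times its transpose equals $JA(h)JA(h)^\top J$. Moreover, $\|JD_h^{1/2}\|_\Fr^2\le\tr D_h\le4$. Hence
\[
\Big|\,\|JD_h^{1/2}\hat\Gamma_h^{1/2}\|_*-\|JA(h)J\|_*\Big|\le C\eps_n\quad\text{for all }h\in\cH_0 .
\]
By Theorem~\ref{thm:sandwich},
\[
\Rc(\hat h_{\rm nuc})\le\kappa_k\Rn(\hat h_{\rm nuc})\le\kappa_k\min_{h\in\cH_0}\Rn(h)+C\eps_n\le\kappa_k\min_{h\in\cH_0}\Rc(h)+C\eps_n .
\]
Lemma~\ref{lem:cover}(a) finishes the proof of (a).

\paragraph{Part (b).}
We use a construction that will also prove Theorem~\ref{thm:groups}(b). Let $X$ be uniform on the integers modulo $2k$. For $\theta\in\{0,1\}$, define $P_\theta$ by the posteriors
\begin{equation}\label{eq:polygon}
\eta^\theta_y(x)=\frac1k\left(1+a\cos\frac{\pi(2y+\theta-x-1/2)}{k}\right),
\end{equation}
where $a>0$ is such that all values are nonnegative. The unique Bayes classifier $h_\theta$ sends $2y+\theta-1$ and $2y+\theta$ to $y$. So $h_0$ and $h_1$ partition the cycle into its two different perfect matchings.

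\begin{lemma}\label{lem:polygon}
For $r<k$, an $r$-group has the same law under $P_0$ and $P_1$. If $a\le1/2$, the Kullback--Leibler divergence between the two laws of a $k$-group is at most $C_ka^{2k}$.
\end{lemma}
\begin{proof}
Condition on the points $x_1,\dots,x_r$, whose law does not depend on $\theta$. The similarities describe a partition $I_1,\dots,I_q$ of $[r]$. Its probability is
\[
\sum_{y_1,\dots,y_q\ \text{distinct}}\ \prod_{j=1}^q\prod_{i\in I_j}\eta^\theta_{y_j}(x_i).
\]
By inclusion--exclusion over the equalities among the $y_j$, this is a fixed polynomial in the sums
\[
\sigma_I=\sum_{y=1}^k\prod_{i\in I}\eta_y^\theta(x_i)\in[0,1],\qquad\emptyset\ne I\subset[r].
\]
The product in $\sigma_I$ is a trigonometric polynomial of degree $|I|$ in the angle $\pi(2y+\theta)/k$, and its coefficients do not depend on $\theta$. Summing over $y$ removes every frequency that is not a multiple of $k$. Thus $\sigma_I$ does not depend on $\theta$ when $|I|<k$. This proves the first claim.

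When $|I|=k$, only the frequencies $\pm k$ depend on $\theta$, and their coefficients have modulus $(a/(2k))^k$. So the two probabilities of each partition differ by at most $C_ka^k$. If $a\le1/2$, every partition of $[k]$ has probability at least $(2k)^{-k}$. The $\chi^2$ divergence is therefore at most $C_ka^{2k}$, and it bounds the Kullback--Leibler divergence.
\end{proof}

Use Eq.\,\eqref{eq:polygon} with three classes and $a=2/\sqrt3$, and give any further classes probability zero. Let $\cH=\{h_0,h_1\}$. By Lemma~\ref{lem:polygon}, the learner's output has the same law under $P_0$ and $P_1$.

At each of the six points, the posteriors are a permutation of $(2/3,1/3,0)$. So $h_\theta$ has clustering error $1/3$ under $P_\theta$. Each region of $h_{1-\theta}$ consists of two adjacent classes of $P_\theta$, each with mass $1/6$, so its clustering error is $1/2$. A proper learner outputs some $h_{1-\theta}$ with probability at least $1/2$. This proves the claim for proper learners.

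Now take any classifier $h$ and any two permutations $\sigma_0,\sigma_1$ of $[k]$. Consider
\[
\eta^0_{\sigma_0(h(x))}(x)+\eta^1_{\sigma_1(h(x))}(x).
\]
This sum equals $4/3$ if $\sigma_0(h(x))=h_0(x)$ and $\sigma_1(h(x))=h_1(x)$, and is at most $1$ otherwise. In the first case, $h_1(x)=\sigma_1\sigma_0^{-1}(h_0(x))$. This can hold at only one of the two points in a region of $h_0$, since $h_1$ separates them. So the first case occurs at no more than three points, and the average of the sum is at most $7/6$. The clustering errors of $h$ under $P_0$ and $P_1$ therefore add up to at least $5/6$. Taking expectations over the common law of the output gives the bound $5/12$. \qed

\subsection{Proof of Theorem~\ref{thm:groups}}
\paragraph{Part (a).}
Run the one-level compression on the pairs with confidence parameter $\delta/5$. With probability at least $1-4\delta/5$, Lemma~\ref{lem:cover} and Eq.\,\eqref{eq:one} hold. It remains to estimate the columns $v_1,\dots,v_k$ of $B(\Phi)$ up to their order. These columns lie in the unit ball, and for $1\le j\le k$,
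\[
\sum_{y=1}^kv_y^{\otimes j}=\E\big[\one\{Y_1=\dots=Y_j\}\,\Phi(X_1)\otimes\dots\otimes\Phi(X_j)\big].
\]
The tensor inside the expectation is observable from a $k$-group and has norm at most one. By Eq.\,\eqref{eq:hilbert}, with probability at least $1-\delta/5$, all $k$ empirical means have error at most
\[
\gamma=\big(1+\sqrt{2\log(5k/\delta)}\big)/\sqrt g .
\]
Choose $v_1',\dots,v_k'$ in the unit ball whose tensor power sums are within $\gamma$ of these empirical means. On this event such vectors exist, and
\begin{equation}\label{eq:moments}
\Big\|\sum_yv_y^{\otimes j}-\sum_y(v_y')^{\otimes j}\Big\|\le2\gamma,\qquad j=1,\dots,k .
\end{equation}

There is a unit vector $u$ such that
\begin{equation}\label{eq:slice}
|\langle u,v_y-v_z'\rangle|\ge c_k\|v_y-v'_z\|\quad\text{for all }y,z .
\end{equation}
This is trivial if all the vectors vanish. Otherwise, draw $u$ uniformly from the unit sphere of their span, which has dimension at most $2k$. For small enough $c_k$, each of the $k^2$ inequalities fails with probability less than $k^{-2}$.

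By Eq.\,\eqref{eq:moments}, the numbers $\langle u,v_y\rangle$ and $\langle u,v_y'\rangle$ in $[-1,1]$ have their first $k$ power sums within $2\gamma$. By Newton's identities, the monic polynomials with these roots have coefficients within $C_k\gamma$. We now use Ostrowski's theorem \citep[see][]{bek90}: if two monic polynomials of degree $k$ have all roots in the unit disk and coefficients within $t$, then their roots can be matched within $C_kt^{1/k}$. Together with Eq.\,\eqref{eq:slice}, it shows that $\bar B=(v_1',\dots,v_k')$ satisfies
\[
\|\bar B-B(\Phi)\Pi\|_\Fr\le C_k\gamma^{1/k}
\]
for some permutation matrix $\Pi$. By Eq.\,\eqref{eq:one},
\[
\|W_h\bar B-A(h)\Pi\|_*\le C\sqrt k\,\eps_n+C_k\gamma^{1/k}\quad\text{for all }h\in\cH_0 .
\]
The function $A\mapsto\max_{\Pi'}\tr(A\Pi')$ is $1$-Lipschitz in the nuclear norm and is unchanged by permuting columns. Hence $1-\max_{\Pi'}\tr(W_h\bar B\Pi')$ estimates $\Rc(h)$ with the same uniform error. Minimizing this estimate over $\cH_0$ and using Lemma~\ref{lem:cover}(a) proves (a).

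\paragraph{Part (b).}
Use Eq.\,\eqref{eq:polygon} with $a\le1/2$ and $\cH=\{h_0,h_1\}$. Under $P_\theta$, the excess clustering error of a classifier $h$ equals $a$ times a nonnegative number that does not depend on $a$. This number vanishes only if $h$ is a renaming of $h_\theta$. No classifier is a renaming of both $h_0$ and $h_1$, and there are finitely many classifiers on the $2k$ points. So the two excess errors of any $h$ add up to at least $c_ka$.

Take $a=c_k'\min\{1,g^{-1/(2k)}\}$, where $c_k'$ is sufficiently small. By Lemma~\ref{lem:polygon} and Pinsker's inequality, the two laws of the training data are within $1/2$ in total variation. The two expected excess errors then add up to at least $c_ka/2$, which proves (b). \qed

\end{document}
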